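# A Kraft Inequality for Stacked Self-Attention: Exact Spans and Minimal Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention without softmax has been modelled by parametric morphisms in $\mathsf{Para}(\mathsf{Vect})$, where stacking layers tensors their parameter spaces. We determine how large a parameter space such a model really needs, by computing the linear span of all depth-$L$ stacks. The span is a sum of Schur modules. A module of shape $\lambda$ can occur only if it satisfies a Kraft inequality $\sum_i c_i\lambda_i\le 3^L$, whose weights depend only on the total head dimension $w$. The condition is exact whenever some head has dimension one, and exact up to one layer for arbitrary heads. Its analogue for the Gram matrix of the output is exact for arbitrary heads.

Three consequences follow. With the usual multi-head dimensions, stacks span every polynomial of degree at most $3^L$ that is equivariant under orthogonal mixing of tokens. At fixed depth and growing width $d$, the smallest parameter space has dimension $\Theta(d^{3^L})$. Finally, for $k\ge 3w$ there are explicit targets of degree $2k-1$ that are uncorrelated with every stack until depth $k/(2w)+\log_3 w+O(1)$, although logarithmic depth suffices when heads are unlimited.

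## 1 Introduction

Category theory describes a deep network by its layers and a rule for composing them. O'Neill (2025) applies this idea to self-attention. He places the query, key and value maps in $\mathsf{Para}(\mathsf{Vect})$, where a morphism is linear in both parameters and data, and proves that they are permutation equivariant. He then proposes that stacked layers, and the circuits of Elhage et al. (2021), are composites in this category.

Once queries, keys and values are multiplied together, a layer is cubic in its input even without softmax. It can still be presented in $\mathsf{Para}(\mathsf{Vect})$ if weights and data are first encoded nonlinearly. The smallest parameter space of such a presentation is the linear span of the functions that the architecture computes. The same span decides which polynomials an ensemble of stacks can represent. We compute it, and obtain the following results.

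1. **A Kraft Inequality for Stacking.** Each irreducible family of polynomials has an explicit cost. One layer can triple the cost and can do no more (Theorem 3.1).
2. **The Limit of Equivariance.** Permutation equivariance extends to the orthogonal group on tokens. With the usual head dimensions, this symmetry and the degree bound are the only linear constraints on a stack (Theorem 4.1).
3. **Minimal Parameter Spaces.** Tensoring optimal one-layer parameter spaces gives dimension $O(d^{3L})$. Every presentation needs $\Omega(d^{3^L})$, and this is attained (Theorem 5.1).
4. **Sharp Depth Bounds for Circuits.** Each cost has an explicit target. Below the corresponding depth, no ensemble of stacks predicts that target better than zero does (Theorem 6.1).

Throughout, attention is unmasked and has no softmax, normalisation or feedforward blocks. Our lower bounds apply to individual networks and to ensembles. The matching constructions use linear combinations of networks.

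## 2 Background

### 2.1 Self-Attention Mechanisms

An input is a matrix $X\in\mathbb R^{n\times d}$ with $d\ge2$, whose rows are tokens. We call its columns $x_1,\dots,x_d$ *features* and write $S=X^\top X$. Fix head dimensions $r_1,\dots,r_H\ge1$ and put $w=\sum_h r_h$. A layer is a map

$$\mathrm{Att}(X)=X+\sum_{h=1}^H (XQ_h)(XK_h)^\top(XV_h)\,O_h,\qquad Q_h,K_h,V_h,O_h^\top\in\mathbb R^{d\times r_h}.$$

A *stack* $\Phi_\theta$ of depth $L$ is a composite of $L$ layers with independent weights $\theta$.

**Definition 2.1.** The *output span* $\mathcal W_L$ is the span, over all $\theta$, of the columns of $\Phi_\theta(X)$, viewed as functions of $X$. The *Gram span* $\mathcal G_L$ is the span of the entries of $\Phi_\theta(X)^\top\Phi_\theta(X)$.

Thus $\mathcal G_L$ is spanned by the key–value products available to layer $L+1$. We take complex spans, which changes neither dimensions nor membership for real functions.

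### 2.2 Representation Theory Preliminaries

A partition $\lambda$ has size $|\lambda|$ and $\ell(\lambda)$ nonzero rows. We write $\subseteq$ for inclusion of diagrams, $\unrhd$ for dominance, and $\lambda\cup\mu$ for the partition consisting of the rows of both. The Schur module $\mathbb S_\lambda$ is the irreducible representation of $GL_d$ with highest weight $\lambda$, and we call $\lambda$ its *type*. The facts below are classical (Macdonald, 1995, Chapter I; Goodman and Wallach, 2009, Chapter 5).

The polynomials in $X$ that are invariant under $O(n)$ acting on tokens form the ring $\mathcal A=\mathbb C[S]$. The equivariant polynomial maps to $\mathbb C^n$ form $\mathcal E=\sum_i\mathcal A x_i$. The group $GL_d$ acts on both by $X\mapsto Xg$.

Call a partition *even* if all its rows are even, and *odd* if exactly one row is odd. There are multiplicity-free decompositions

$$\mathcal A=\bigoplus_{\lambda\text{ even}}B_\lambda,\qquad \mathcal E=\bigoplus_{\lambda\text{ odd}}B_\lambda,\qquad B_\lambda\cong\mathbb S_\lambda,\qquad \ell(\lambda)\le\min(n,d).$$

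For $n\ge d$, the entries $S_{ij}$ with $i\le j$ are algebraically independent and $\mathcal E=\mathcal A\otimes B_{(1)}$. The second decomposition then follows from the first by Pieri's rule.

Highest weight vectors are explicit. Let $D_j$ be the leading $j\times j$ minor of $S$. Let $u_j$ be the same determinant with its last row replaced by $(x_1,\dots,x_j)$. For even $\lambda$, let $h_\lambda$ be the product of $D_i$'s with multidegree $\lambda$ in the features. If row $j$ is odd, let $h_\lambda$ be $u_j$ times the product of $D_i$'s that gives multidegree $\lambda$. Then $h_\lambda$ generates $B_\lambda$, and it vanishes identically exactly when $\ell(\lambda)>n$.

We use four further facts.

- **(F1)** Every weight of $\mathbb S_\lambda$, once sorted, is dominated by $\lambda$.
- **(F2)** If $\mathbb S_\lambda$ occurs in $\mathbb S_\alpha\otimes\mathbb S_\sigma$, then $\alpha\subseteq\lambda$, $\lambda\unrhd\alpha\cup\sigma$, and $\lambda_{i+\ell(\sigma)}\le\alpha_i$ for all $i$.
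- **(F3)** Polynomials in a square matrix $M$ decompose under left and right multiplication as $\bigoplus_\gamma\mathbb S_\gamma\otimes\mathbb S_\gamma$. The highest weight vectors are $\Delta_\gamma(M)=\prod_j\det(M_{[j],[j]})^{\gamma_j-\gamma_{j+1}}$.
- **(F4)** For $r\times r$ matrices and $\ell(\alpha)\le r$, the characters satisfy $s_\alpha(I+M)=\sum_{\gamma\subseteq\alpha}d_{\alpha\gamma}s_\gamma(M)$ with every $d_{\alpha\gamma}>0$. The coefficients are binomial determinants (Macdonald, 1995, I.3, Example 10), whose positivity is shown by Gessel and Viennot (1985).

### 2.3 Related Work

One line of work treats a single layer as a linear model. Yau et al. (2025) learn multi-head linear attention by regression on $d\binom{d+1}2$ cubic features. Alexandr, Duan and Montúfar (2026) find the linear relations, and several families of nonlinear relations, among the coefficients of one layer. For deep networks, Henry, Marchetti and Kohn (2025) compute the dimension of the set of realisable functions. We study its linear span, which is far larger.

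A second line concerns depth and rank. Levine et al. (2020) bound the separation rank of deep attention, and Amsel, Yehudai and Bruna (2024) separate low-rank from full-rank heads in shallow transformers. The closest result is due to Gai, Li and Zhang (2026). For the layers considered here, they show that an orthogonally equivariant polynomial of degree $m$ needs depth exactly $\lceil\log_3 m\rceil$ when width and head count are unrestricted. They make no optimality claim for those two resources. We show what replaces the degree when the heads are fixed, and the resulting depth can be exponentially larger.

Our tools also have precedents. Graham and Hunziker (2006) study which summands occur in products of the even modules $B_\lambda$. We square a real highest weight vector to prevent cancellation, an idea used by Bürgisser, Christandl and Ikenmeyer (2011) for plethysms. Our splitting of a partition into three nearly equal factors is a cubic analogue of Claim 4.3 of Gao, Orelowitz and Yong (2020), and uses the theorem of Erdős, Ginzburg and Ziv (1961).

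## 3 Stacked Self-Attention and the Kraft Inequality

A change of basis can be absorbed into the weights: $\Phi_\theta(Xg)=\Phi_{\theta'}(X)g$. Hence $\mathcal W_L$ and $\mathcal G_L$ are $GL_d$-stable, and each is a sum of modules $B_\lambda$. It remains to decide which ones occur.

**Definition 3.1.** Set $c_i=1$ for $i\le3w$ and $c_i=3c_{i-2w}$ for $i>3w$. The *cost* of $\lambda$ is

$$\kappa(\lambda)=\sum_i c_i\lambda_i .$$

A box costs $1$ in the first $3w$ rows, $3$ in the next $2w$ rows, $9$ in the next $2w$, and so on.

**Theorem 3.1 (Kraft Inequality for Stacking).** *Let $\lambda$ be nonempty, with $\ell(\lambda)\le\min(n,d)$.*

*(a) If $\lambda$ is even, then $B_\lambda\subseteq\mathcal G_L$ if and only if $\kappa(\lambda)\le2\cdot3^L$.*

*(b) If $\lambda$ is odd and $B_\lambda\subseteq\mathcal W_L$, then $\kappa(\lambda)\le3^L$. The converse holds if some head has dimension one.*

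*(c) If $\lambda$ is odd, $L\ge1$ and $\kappa(\lambda)\le2\cdot3^{L-1}+1$, then $B_\lambda\subseteq\mathcal W_L$ for every choice of heads.*

Necessity is proved in Appendix A and sufficiency in Appendix B.

For any heads, including a single head, the first depth at which an odd type appears is therefore $\lceil\log_3\kappa(\lambda)\rceil$ or one more. The condition in (b) is Kraft's inequality for a ternary prefix code in which each box of row $i$ receives a word of length $L-\log_3c_i$.

The theorem also covers stacks without residual connections, since these are the top-degree parts of residual stacks. In top degree, the inequalities in (a) and (b) reduce to $\ell(\lambda)\le3w$.

## 4 Equivariance Properties of Stacked Self-Attention

Every layer commutes with $O(n)$ acting on tokens, which includes the permutations considered by O'Neill (2025). We now ask whether stacks satisfy any other linear identity.

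**Theorem 4.1.** *Let $r=\min_h r_h$. If $\min(n,d)\le3(w-r+1)$, then $\mathcal W_L$ consists of all $O(n)$-equivariant polynomial maps of degree at most $3^L$. If $\min(n,d)>3w$ and $3^L>6w$, it is a proper subspace of these maps.*

*Proof.* Set weights to zero so that the smallest head has dimension one. The total head dimension becomes $w-r+1$. Under the first hypothesis, every available type then has cost equal to its size, and Theorem 3.1(b) applies.

Under the second hypothesis, consider $(3^L-6w+1,\,2^{3w-1},\,1)$, where the exponent on $2$ denotes repeated rows. This odd partition has size $3^L$ and cost $3^L+2$, so it does not occur. ∎

The first hypothesis holds in the usual configuration of $H\ge2$ heads of dimension $d/H$. It also holds with only $\lceil d/3\rceil$ one-dimensional heads. For $n\ge d$ and large $L$, no smaller number of such heads suffices.

## 5 Stacked Self-Attention as a Parametric 1-Morphism

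A 1-morphism $Z\to Y$ in $\mathsf{Para}(\mathsf{Vect})$ is a finite-dimensional real space $P$ together with a linear map $f:P\otimes Z\to Y$. Composition tensors the spaces $P$. To make the lower bound as general as possible, we allow arbitrary encodings.

**Definition 5.1.** A 1-morphism $(P,f):Z\to\mathbb R^n$ *presents depth $L$* if there are functions $p$ and $z$, not necessarily linear or continuous, such that

$$\Phi_\theta(X)\,a=f\big(p(\theta,a)\otimes z(X)\big)$$

for all weights $\theta$, readouts $a\in\mathbb R^d$ and inputs $X$.

**Theorem 5.1 (Minimal Parameter Space).** *The least dimension of $P$ in a presentation of depth $L$ is $\dim\mathcal W_L$. Let $n\ge d$, $\delta=\binom{d+1}2$ and $N=(3^L-1)/2$. Under the first hypothesis of Theorem 4.1, this dimension is exactly*

$$d\binom{\delta+N}{N}.$$

*For every choice of heads, it is $\Theta_L(d^{3^L})$ as $d\to\infty$ and $\Theta_d(3^{\delta L})$ as $L\to\infty$.*

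*Proof.* The linear map $p\mapsto f(p\otimes z(\cdot))$ has every readout of every stack in its image, so $\dim P\ge\dim\mathcal W_L$. For equality, let $P$ be the real output span, let $Z=\mathrm{Hom}(P,\mathbb R^n)$, and let $z(X)$ be evaluation at $X$.

The displayed number counts the products of one feature with a monomial of degree at most $N$ in $S$. It is always an upper bound, and Theorem 4.1 gives equality.

For the asymptotic lower bounds, keep only one head of dimension one. By Theorem 3.1(b), the span contains $B_{(3^L)}$, which has dimension $\binom{d+3^L-1}{3^L}$. It also contains all equivariant maps of degree at most $3^{L-d}$, because $c_i\le3^d$ for $i\le d$. These two subspaces have the stated orders. ∎

One layer needs $\Theta(d^3)$ dimensions. Tensoring two optimal one-layer parameter spaces provides $\Theta(d^6)$, whereas two layers need $\Theta(d^9)$. No encoding of weights or data closes this gap. Moreover, $\dim\mathcal W_L$ is unbounded in $L$, so no single object of $\mathsf{Vect}$ serves as a parameter space for all depths.

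## 6 Depth Lower Bounds for Transformer Circuits

Theorem 3.1 concerns exact representation. For suitable targets, it also rules out any useful approximation. For odd $\lambda$ with $\ell(\lambda)\le\min(n,d/2)$, define

$$y_\lambda(X)=\mathrm{Re}\;h_\lambda(x_1+\mathrm ix_2,\;x_3+\mathrm ix_4,\;\dots).$$

This is a real element of $B_\lambda$. Setting $x_2=x_4=\dots=0$ shows that it is nonzero.

**Theorem 6.1.** *Let $X$ have independent standard Gaussian entries. If $\kappa(\lambda)>3^L$, then every real $F\in\mathcal W_L$ satisfies*

$$\mathbb E\langle y_\lambda,F\rangle=0,\qquad\text{and hence}\qquad \mathbb E\|y_\lambda-F\|^2\ge\mathbb E\|y_\lambda\|^2 .$$

*This remains true if $X$ is first embedded linearly in a residual stream of any width. If $\kappa(\lambda)\le3^L$, then $y_\lambda\in\mathcal W_{L+1}$, and $y_\lambda\in\mathcal W_L$ when some head has dimension one.*

*Proof.* The last sentence follows from Theorem 3.1. For the first claim, let $p$ be one token coordinate of $h_\lambda(x_1+\mathrm ix_2,\dots)$. For a pair of Gaussian entries $\xi,\eta$, integration by parts gives

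$$\mathbb E[(\xi+\mathrm i\eta)\varphi]=\mathbb E[(\partial_\xi+\mathrm i\partial_\eta)\varphi].$$

The operator on the right annihilates $\xi+\mathrm i\eta$. Iterating gives $\mathbb E[p\varphi]=\mathbb E[p(\partial)\varphi]$ for every polynomial $\varphi$, where $p(\partial)$ replaces each entry of $X$ by its partial derivative.

In the Fischer inner product, $p(\partial)$ is adjoint to multiplication by $\bar p$, and distinct types are orthogonal. By (F2), multiples of $\bar p$ contain only types $\alpha\supseteq\lambda$. So $p(\partial)$ annihilates every other type. Any $\alpha\supseteq\lambda$ has cost greater than $3^L$ and is therefore absent from $F$. Summing over tokens and taking real parts proves orthogonality.

Finally, the cost does not depend on $d$, and a linear substitution of features creates no new types. This gives the claim about wider streams. ∎

**Example (Gram–Schmidt).** Take $\lambda=(2^{k-1},1)$, so that $h_\lambda=u_k$. This is the least-squares residual of $x_k$ on $x_1,\dots,x_{k-1}$, multiplied by $D_{k-1}$. Its degree is $2k-1$, so unlimited heads and width compute it at depth $\lceil\log_3(2k-1)\rceil$ (Gai, Li and Zhang, 2026).

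For $k=(2j+1)w$ with $j\ge1$, we have $c_1+\dots+c_k=3^jw$ and $c_k=3^{j-1}$. Hence

$$\kappa(\lambda)=3^{j-1}(6w-1).$$

The cost increases with $k$. For all $k\ge3w$, the target $y_\lambda$ therefore passes from zero correlation to exact representation by an ensemble at depth

$$\frac{k}{2w}+\log_3w+O(1).$$

For $w=1$ and $L\ge1$, the cost at $k=2L$ is exactly $3^L$. In this case $u_k\in\mathcal W_L$ if and only if $k\le2L$.

## 7 Discussion

Stacked attention has a presentation in $\mathsf{Para}(\mathsf{Vect})$ at every finite depth, but at large width its parameter space cannot be the tensor product of the minimal one-layer spaces. Its growth is governed by the cost $\kappa$. A layer can triple the degree, but it can add at most $2w$ rows to a type. The Kraft inequality records how these two resources trade against each other.

**Scope and Future Directions.** One case is not settled exactly. When every head has dimension at least two, we expect the converse in Theorem 3.1(b) to hold. In general we prove it only with one additional layer, although Theorem 4.1 covers the usual multi-head dimensions. We also leave open how many stacks an ensemble needs for a given target. Causal masks and softmax break the orthogonal symmetry and would require different methods.

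## References

Y. Alexandr, H. Duan and G. Montúfar. Algebraic invariants of lightning self-attention. arXiv:2604.15632, 2026.

N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

P. Bürgisser, M. Christandl and C. Ikenmeyer. Even partitions in plethysms. *Journal of Algebra* 328, 2011.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

P. Erdős, A. Ginzburg and A. Ziv. Theorem in the additive number theory. *Bulletin of the Research Council of Israel* 10F, 1961.

K. Gai, X. Li and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.

S. Gao, G. Orelowitz and A. Yong. Newell–Littlewood numbers. arXiv:2005.09012, 2020.

I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics* 58, 1985.

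R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

W. Graham and M. Hunziker. Multiplication of polynomials on Hermitian symmetric spaces and Littlewood–Richardson coefficients. arXiv:math/0605691, 2006.

N. W. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: identifiability and dimension. *ICLR*, 2025.

Y. Levine, N. Wies, O. Sharir, H. Bata and A. Shashua. The depth-to-width interplay in self-attention. arXiv:2006.12467, 2020.

I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Second edition, Oxford University Press, 1995.

C. O'Neill. Self-attention as a parametric endofunctor: a categorical framework for transformer architectures. arXiv:2501.02931, 2025.

M. Yau, E. Akyürek, J. Mao, J. B. Tenenbaum, S. Jegelka and J. Andreas. Learning linear attention in polynomial time. *NeurIPS*, 2025.

## Appendix A: Proof of Necessity in Theorem 3.1

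Appending zero tokens commutes with every layer, and restriction to $n$ tokens kills exactly the $B_\lambda$ with $\ell(\lambda)>n$. In both appendices we may therefore take $n$ as large as we wish.

We have $\mathcal W_0=B_{(1)}$ and $\mathcal G_0=B_{(2)}$. Separating off the first layer gives

$$\mathcal W_L=\mathrm{span}\{f\circ\mathrm{Att}:\ f\in\mathcal W_{L-1},\ \mathrm{Att}\text{ a layer}\},\tag{1}$$

and likewise for $\mathcal G_L$. Necessity follows by induction from the next lemma.

**Lemma A.1.** *If $f\in B_\alpha$, then every type $\lambda$ occurring in $f\circ\mathrm{Att}$ has $\kappa(\lambda)\le3\kappa(\alpha)$.*

*Proof.* Write $T_k(\lambda)=\sum_{i>k}\lambda_i$. Summing the jumps of the weights $c_i$ gives

$$\kappa(\lambda)=|\lambda|+2\sum_{j\ge1}3^{j-1}T_{(2j+1)w}(\lambda).\tag{2}$$

The layer is $X\mapsto X(I+A)$, where $A=\sum_hQ_hM_hO_h$ and $M_h=(XK_h)^\top(XV_h)$. First regard the $M_h$ as free matrices. For a basis $(f_a)$ of $B_\alpha$ we can write

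$$f(X(I+A))=\sum_af_a(X)\,p_a(M_1,\dots,M_H).$$

We claim that $\deg p_a\le\alpha_1+\dots+\alpha_w$. The matrix $A$ has rank at most $w$. Suppose it is diagonalisable, with eigenvalues $\xi_i$. Then $I+tA$ acts on $B_\alpha$, in a basis independent of $t$, with eigenvalues $\prod_i(1+t\xi_i)^{\omega_i}$, where $\omega$ runs over the weights. At most $w$ of the $\xi_i$ are nonzero, so (F1) bounds the degree in $t$ by $\alpha_1+\dots+\alpha_w$. Diagonalisable matrices are dense among complex matrices of rank at most $w$, which proves the claim.

Now substitute the actual $M_h$. Each $p_a$ becomes an invariant of the $2w$ key and value features. Its types $\sigma$ therefore satisfy $\ell(\sigma)\le2w$ and $|\sigma|\le2|\alpha|-2T_w(\alpha)$. By (F2), every type $\lambda$ in $B_\alpha B_\sigma$ satisfies

$$|\lambda|\le3|\alpha|-2T_w(\alpha),\qquad T_{k+2w}(\lambda)\le T_k(\alpha).$$

Inserting these bounds in (2),

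$$\kappa(\lambda)\le3|\alpha|-2T_w(\alpha)+2\sum_{j\ge1}3^{j-1}T_{(2j-1)w}(\alpha)=3\kappa(\alpha).\qquad∎$$

## Appendix B: Proof of Sufficiency in Theorem 3.1

We group the first rows of $\lambda$ into triples, and use one head dimension to produce each triple from a single row. Sections B.1 and B.2 justify this step, and Section B.3 counts its cost.

A product of subspaces means the span of products, with at most one factor in $\mathcal E$. For an invariant or equivariant polynomial $f$ in any finite list of auxiliary features, let $\langle f\rangle$ be the span of all its specialisations to complex linear combinations of $x_1,\dots,x_d$. We use three immediate properties:

- $\langle h_\lambda\rangle=B_\lambda$.
- If $f$ and $g$ involve disjoint features, then $\langle fg\rangle=\langle f\rangle\langle g\rangle$.
- If $g$ lies in the span of linear substitutions of $f$, then $\langle g\rangle\subseteq\langle f\rangle$. In particular, this holds when $g$ is the component of $f$ of a given type or multidegree.

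### B.1 Diagonal Monomials

Call a sequence $\omega$ of nonnegative integers *admissible* if at most one entry is odd. Let $m_\omega=\prod_iS_{ii}^{\lfloor\omega_i/2\rfloor}$, multiplied by $x_j$ if $\omega_j$ is odd. Reordering $\omega$ does not change $\langle m_\omega\rangle$.

**Lemma B.1.**

*(i) For an admissible partition $\lambda$, the monomial $m_\lambda$ has a nonzero component of type $\lambda$. Hence $B_\lambda\subseteq\langle m_\lambda\rangle$.*

*(ii) If $\sigma\cup\tau$ is admissible with at most $d$ rows, then $B_{\sigma\cup\tau}\subseteq B_\sigma B_\tau$.*

*(iii) Let $(p,q)$ and $(p',q')$ be admissible with the same sum, and let $q\le p',q'\le p$. Then $\langle m_{(p,q)}\rangle\subseteq\langle m_{(p',q')}\rangle$.*

*Proof.* Give $\mathcal A=\mathrm{Sym}(\mathrm{Sym}^2\mathbb C^d)$ and $\mathcal E=\mathcal A\otimes\mathbb C^d$ their standard unitarily invariant inner products. Distinct monomials in the $S_{ij}$ and $x_i$ are orthogonal, and so are distinct types. Thus $m_\omega$ has a component of type $\lambda$ whenever it appears with nonzero coefficient in some element of $B_\lambda$.

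(i) Setting the off-diagonal entries of $S$ to zero turns $h_\lambda$ into $m_\lambda$.

(ii) Factor $m_{\sigma\cup\tau}$ as $m_\sigma m_\tau$ on disjoint features. By (F1), it lies in the sum of the spaces $B_{\sigma'}B_{\tau'}$ with $\sigma'\unrhd\sigma$ and $\tau'\unrhd\tau$. Unless both are equalities, $\sigma'\cup\tau'$ strictly dominates $\sigma\cup\tau$, and (F2) excludes the type $\sigma\cup\tau$. By (i), that type must therefore occur in $B_\sigma B_\tau$.

(iii) Work with two features. Every type $(a,b)$ in $m_{(p,q)}$ has $b\le q$, so it suffices to find each such type in $m_{(p',q')}$. Put $s_i=S_{ii}$. Setting $S_{12}=0$ in $h_{(a,b)}(x_1+x_2,x_2)$ gives

$$(s_1s_2)^{\lfloor b/2\rfloor}(s_1+s_2)^{\lfloor(a-b)/2\rfloor}\cdot\begin{cases}1&a,b\text{ even},\\x_1+x_2&a\text{ odd},\\s_1x_2-s_2x_1&b\text{ odd}.\end{cases}$$

In each case, every admissible $m_{(p',q')}$ with $p'+q'=a+b$ and $p',q'\ge b$ has a nonzero coefficient. ∎

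### B.2 The Span of One Layer

Let $k$ and $v$ be disjoint lists of at least $\ell(\gamma)$ auxiliary features, and define

$$R_\gamma=\langle\Delta_\gamma(k^\top v)\rangle\subseteq\mathcal A .$$

For single features, the substitution $k=x_1+\mathrm ix_2$, $v=x_1-\mathrm ix_2$ turns $k^\top v$ into $S_{11}+S_{22}$. Consequently,

$$\langle m_{(2a,2b)}\rangle\subseteq R_{(a+b)}.\tag{3}$$

**Lemma B.2.** *For each head $h$, let $\gamma^h\subseteq\alpha^h$ be partitions with $\ell(\alpha^h)\le r_h$. Let $\tau$ be a sequence such that the concatenation $(\alpha^1,\dots,\alpha^H,\tau)$ is admissible and has at most $d$ entries. Put*

$$\mathcal U=\Big(\prod_hB_{\alpha^h}\Big)\langle m_\tau\rangle .$$

*Then the span of all $f\circ\mathrm{Att}$ with $f\in\mathcal U$ contains $\big(\prod_hB_{\alpha^h}R_{\gamma^h}\big)\langle m_\tau\rangle$.*

*Proof.* Use only $\ell(\alpha^h)$ dimensions of head $h$. Choose the matrices $Q_h$, and a matrix $Z$ with one column per entry of $\tau$, so that all their columns are linearly independent. Choose $O_h$ with $O_hQ_h=I$, $O_hZ=0$ and $O_hQ_{h'}=0$ for $h'\ne h$.

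Write $q_h=XQ_h$, $k_h=XK_h$, $v_h=XV_h$ and $z=XZ$. The layer fixes $z$ and replaces $q_h$ by $q_h(I+k_h^\top v_h)$. The span therefore contains

$$m_\tau(z)\prod_hf_h\big(q_h(I+k_h^\top v_h)\big)$$

for all $f_h$ of type $\alpha^h$ in $\ell(\alpha^h)$ features. Our choices of $Q_h,K_h,V_h,Z$ are Zariski dense among all complex choices. We may thus regard these lists as disjoint auxiliary features and treat each head separately.

Drop the index $h$ and put $M=k^\top v$. Let $\rho$ be the irreducible representation on polynomials of type $\alpha$ in $q$, given by $(\rho(C)f)(q)=f(qC)$. Substituting $qC$ for $q$ in $f(q(I+M))$ gives $(\rho(C)\rho(I+M)f)(q)$.

By Burnside's theorem, the operators $\rho(C)$ span all endomorphisms. We therefore obtain $h_\alpha(q)$ times any matrix coefficient of $\rho(I+M)$, and in particular $h_\alpha(q)\,s_\alpha(I+M)$. By (F4), the second factor has a nonzero component in the summand $\gamma$ of (F3). Linear substitutions of $k$ and of $v$ multiply $M$ on the left and right, so they yield $h_\alpha(q)\Delta_\gamma(M)$. Its specialisations span $B_\alpha R_\gamma$. ∎

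**Lemma B.3.** *If $\ell(\lambda)\le d$ and $\mathbb S_\lambda$ occurs in $\mathbb S_\mu\otimes\mathbb S_\nu\otimes\mathbb S_\pi$, then $B_{2\lambda}\subseteq B_{2\mu}R_{\nu+\pi}$.*

*Proof.* Let $U_\gamma$ consist of the polynomials in a $d\times d$ matrix $Z$ such that $P(ZT)=P(Z)\prod_iT_{ii}^{\gamma_i}$ for all upper triangular $T$. By (F3), $U_\gamma\cong\mathbb S_\gamma$ under $Z\mapsto g^\top Z$, and it is spanned by the functions $\Delta_\gamma(C^\top Z)$. By definition, $U_\gamma U_{\gamma'}\subseteq U_{\gamma+\gamma'}$.

Choose a nonzero highest weight vector $P(Z_0,Z_1,Z_2)\in U_\mu\otimes U_\nu\otimes U_\pi$ of weight $\lambda$. We may take its coefficients to be real, since the conditions on it are real linear equations. Put $\gamma=\nu+\pi$. Then

$$F=P(Z_0,Z_1,Z_2)\,P(Z_0,Z_2,Z_1)\in U_{2\mu}\otimes U_\gamma\otimes U_\gamma$$

is a highest weight vector of weight $2\lambda$.

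Let $G$ and $\Gamma$ be independent $n\times d$ standard Gaussian matrices, real and complex respectively. For real $X$, define

$$\varphi(X)=\mathbb E\,F(X^\top G,X^\top\Gamma,X^\top\bar\Gamma)=\mathbb E\,\big|P(X^\top G,X^\top\Gamma,X^\top\bar\Gamma)\big|^2 .$$

If $X$ has rank $d$, the arguments of $P$ range over a Zariski dense set, so $\varphi(X)>0$. Thus $\varphi$ is a nonzero $O(n)$-invariant highest weight vector of weight $2\lambda$, and it generates $B_{2\lambda}$.

Expanding $F$ writes $\varphi$ as a sum of terms

$$\mathbb E[u(X^\top G)]\cdot\mathbb E[\Delta_\gamma(k^\top\Gamma)\Delta_\gamma(v^\top\bar\Gamma)],\qquad u\in U_{2\mu},\quad k=XC,\quad v=XC'.$$

The first factor is an invariant of type $2\mu$, so it lies in $B_{2\mu}$. By Wick's formula, the second is a polynomial in $k^\top v$. It has weight $(\gamma,\gamma)$ under upper triangular substitutions of $k$ and $v$, so (F3) makes it a multiple of $\Delta_\gamma(k^\top v)$. Hence $\varphi\in B_{2\mu}R_\gamma$. ∎

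### B.3 Induction on Depth

Fix a nonempty even or odd partition $\lambda$ with $\ell\le d$ rows. Put $J=\min(w,\lceil\ell/3\rceil)$. Call the first $3J$ rows, padded with zeros if necessary, the *top*, and let $t$ be their sum. Let $\tau$ be the sequence of remaining rows, which is empty unless $J=w$. Then

$$\kappa(\lambda)=t+3\sum_ic_{J+i}\tau_i,\qquad J+\ell(\tau)+1\le d.\tag{4}$$

For the inequality, the left side equals $\ell-2w+1$ if $\tau$ is nonempty. Otherwise it is at most $\lceil\ell/3\rceil+1\le\max(\ell,2)$. This supplies the bound on the number of entries in every use of Lemma B.2 below.

Among any five integers, some three have a sum divisible by $3$ (Erdős, Ginzburg and Ziv, 1961). We can therefore remove from the top, one at a time, $J-1$ triples of even rows with sums divisible by $6$. Indeed, at least $3J-1-3(J-2)=5$ even rows are available at each step. The three rows left over form the *last triple*. It contains the odd row if the top has one.

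**Case 1: all top rows are even.** For each triple $2l=(2l_1,2l_2,2l_3)$, write $|l|=a_1+a_2+a_3$ with $a_1\ge a_2\ge a_3\ge a_1-1$. The partition $l$ dominates $(a_1,a_2,a_3)$, so Young's rule places $\mathbb S_l$ in $\mathbb S_{(a_1)}\otimes\mathbb S_{(a_2)}\otimes\mathbb S_{(a_3)}$.

Distribute the triples among the heads, giving at most $r_h$ to head $h$. Let $2\lambda^h$ be the union of the triples given to head $h$. Let $\mu^h,\nu^h,\pi^h$ be the partitions formed by their values of $a_1,a_2,a_3$ respectively.

Occurrence in a tensor product is preserved by adding partitions, as one sees by multiplying highest weight vectors. Littlewood–Richardson coefficients are invariant under transposing all diagrams, so occurrence is also preserved by taking unions. Thus $\mathbb S_{\lambda^h}$ occurs in $\mathbb S_{\mu^h}\otimes\mathbb S_{\nu^h}\otimes\mathbb S_{\pi^h}$.

Set $\alpha^h=2\mu^h$, $\gamma^h=\nu^h+\pi^h\subseteq\alpha^h$ and $\tau'=\tau$. Lemmas B.3 and B.1(i, ii) give

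$$B_\lambda\subseteq\Big(\prod_hB_{\alpha^h}R_{\gamma^h}\Big)\langle m_{\tau'}\rangle .\tag{5}$$

Only the last triple needs rounding, so $\sum_h|\alpha^h|=2\lceil t/6\rceil$. In particular,

$$\sum_h|\alpha^h|+|\tau'|-|\tau|<t/3+2.\tag{6}$$

**Case 2: the odd row is in the top, and head $1$ has dimension one.** Treat the first $J-1$ triples as in Case 1, using the other heads. Each contributes exactly one third of its sum to $\sum_h|\alpha^h|$.

Let $l$ be the last triple, and balance it as follows. If two even entries differ by at least $4$, move two units from the larger to the smaller. If an odd and an even entry differ by at least $3$, move one unit from the larger to the smaller. Each move lowers the sum of squares, so the process stops. The final triple $l^*$ has one odd entry $2b+1$, and its other entries lie in $\{2b,2b+2\}$. Lemma B.1(iii) gives $\langle m_l\rangle\subseteq\langle m_{l^*}\rangle$.

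Choose the data for head $1$ from the following table, where $\tau_1=0$ if $\tau$ is empty.

| Sum of $l$ | $l^*$ | $\alpha^1$ | $\gamma^1$ | $\tau'$ |
|---|---|---|---|---|
| $6b+1$ | $(2b+1,2b,2b)$ | $(2b+1)$ | $(2b)$ | $\tau$ |
| $6b+3$ | $(2b+1,2b+2,2b)$ | $(2b+1)$ | $(2b+1)$ | $\tau$ |
| $6b+5$ | $(2b+2,2b+2,2b+1)$ | $(2b+2)$ | $(2b+1)$ | $(\tau_1+1,\tau_2,\dots)$ |

In each line, $\gamma^1\subseteq\alpha^1$ and

$$\langle m_{l^*}\rangle\langle m_\tau\rangle\subseteq B_{\alpha^1}R_{\gamma^1}\langle m_{\tau'}\rangle .$$

For the first two lines this follows from (3). In the third, $\tau_1$ is even and no larger than any entry of $l$, so $\tau_1\le2b$. Lemma B.1(iii) lets us replace the pair $(2b+1,\tau_1)$ by $(2b,\tau_1+1)$, after which (3) applies.

Lemma B.1(i, ii) now gives (5). The last triple contributes $2b+1$, $2b+1$ or $2b+3$ respectively to the left side of (6), so (6) also holds.

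**The cost of the previous layer.** In either case, let $\alpha$ be a type occurring in $\mathcal U=(\prod_hB_{\alpha^h})\langle m_{\tau'}\rangle$. Form a sequence $\omega$ by placing the rows of the $\alpha^h$ in the first $J$ positions, padded with zeros, and then appending $\tau'$. By (F1) and (F2), $\alpha$ dominates the decreasing rearrangement of $\omega$. The weights $c_i$ are nondecreasing and $c_1=\dots=c_{J+1}=1$, so (4) and (6) give

$$\kappa(\alpha)\le\sum_ic_i\omega_i<\kappa(\lambda)/3+2 .$$

All $c_i$ are odd, so $\kappa(\alpha)\equiv|\alpha|\equiv|\lambda|\pmod2$. For every integer $\beta\equiv|\lambda|\pmod 2$, it follows that

$$\kappa(\lambda)\le3\beta\quad\Longrightarrow\quad\kappa(\alpha)\le\beta.\tag{7}$$

**Proof of (a) and (b).** Both statements hold at $L=0$. For $L\ge1$, apply (7) with $\beta=2\cdot3^{L-1}$ in (a) and $\beta=3^{L-1}$ in (b). By induction, $\mathcal U$ lies in $\mathcal G_{L-1}$ or $\mathcal W_{L-1}$ respectively. Equation (1), Lemma B.2 and (5) then place $B_\lambda$ in $\mathcal G_L$ or $\mathcal W_L$. Part (a) uses only Case 1, so it needs no assumption on the heads.

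**Proof of (c).** We first show that $B_{(1)}B_\lambda\subseteq\mathcal W_L$ for every even $\lambda$ with $\kappa(\lambda)\le2\cdot3^{L-1}$. For the empty partition, take all weights to be zero. For $L=1$, the only other case is $\lambda=(2)$, and one layer spans every $x_aS_{bc}$.

For $L\ge2$, use Case 1 and append an entry $1$ to $\tau'$, as (4) allows. This multiplies both $\mathcal U$ and the right side of (5) by $B_{(1)}$. By (7) with $\beta=2\cdot3^{L-2}$ and induction, $B_{(1)}\mathcal U\subseteq\mathcal W_{L-1}$. Lemma B.2 completes the step.

Finally, let $\lambda$ be odd with $\kappa(\lambda)\le2\cdot3^{L-1}+1$. Removing one box from its odd row gives an even partition $\lambda^-$ of cost at most $2\cdot3^{L-1}$. Since $\mathcal E=\mathcal A\otimes B_{(1)}$, Pieri's rule gives $B_\lambda\subseteq B_{(1)}B_{\lambda^-}\subseteq\mathcal W_L$. ∎
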